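# A short proof of the optimal smoothing factors for stabilized finite-element discretizations of the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the smoothing theorems of He and MacLachlan for the Poisson-stabilized and projection-stabilized $Q_1$–$Q_1$ discretizations of the Stokes equations. The setting is theirs: local Fourier analysis on a uniform square mesh in two dimensions, with standard coarsening. The main theorem states that distributive relaxation with two Jacobi sweeps on the pressure equation has optimal smoothing factor $\frac13$, and it lists all optimal parameters. We replace the case analysis in its proof by a three-point identity for quadratics, which treats both discretizations at once. We also prove the symbol bounds on which the theorem depends, and we recover the theorems for one-sweep distributive relaxation and exact Braess–Sarazin relaxation.

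## 1. Introduction

Monolithic multigrid methods for the Stokes equations need relaxation schemes that respect the saddle-point structure of the discrete problem. Two standard choices are the distributive relaxation of Brandt and Dinar [2] and the relaxation of Braess and Sarazin [1]. Both contain weights that strongly affect performance. Local Fourier analysis (LFA) [10] turns the choice of these weights into a minimax problem for the eigenvalues of a small matrix.

Such problems are often solved numerically [3], but some have closed-form solutions. For the marker-and-cell scheme, these are known for Jacobi-based [8] and mass-based [6] block relaxation of the Stokes equations, and for Braess–Sarazin relaxation in linear elasticity [7]. He and MacLachlan [9] treated two stabilized $Q_1$–$Q_1$ discretizations, with distributive weighted Jacobi (DWJ) relaxation and exact Braess–Sarazin relaxation (BSR). For periodic problems, the most efficient scheme in their comparison is DWJ with two Jacobi sweeps on the pressure equation. We take their description of its optimal parameters [9, Theorems 4.3 and 4.4] as the main theorem.

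The only proof of that theorem known to us is the one in [9], which has two parts. First, the extreme values of a pressure symbol over the high frequencies are stated for each discretization, with the calculation omitted. Second, a parabola is examined on the resulting interval, in three cases according to the position of its vertex. One case is excluded by solving an inequality in the specific constants, and one is worked out. The third case and the second discretization are left to analogous arguments.

Our simplification rests on the fact that every quadratic $f$ with $f(0)=0$ satisfies
$$
f(4m)=2f(3m)-2f(m).
$$
If $m>0$ and $\frac23\le f\le\frac43$ on $[m,4m]$, this identity forces the vertex into that interval. The optimal pressure weights are then described by a single pair of inequalities, for both discretizations and with no prior assumption on the signs of the weights. We also supply the omitted first part, using the values at four corners and two completed squares.

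With little extra work, we obtain all six theorems of [9], including their necessary and sufficient conditions. No lemma or theorem of [9] is assumed. Two classical steps are shared with that paper: the triangular form of the distributed operator [2], and the optimal weight for a single Jacobi sweep [10]. The numerical two-grid and multigrid studies in [9] are outside our scope.

Section 2 describes the discretizations. Section 3 gives their symbols and the ranges of these symbols. Section 4 proves the smoothing theorems, the main one being Theorem 4.2, and Section 5 concludes.

## 2. Discretizations

We discretize $-\Delta\vec u+\nabla p=\vec f$, $\nabla\cdot\vec u=0$ with bilinear velocities and pressures on a uniform mesh of squares of side $h$. The discrete operator is
$$
\mathcal L=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},
$$
where $A$ is the vector Laplacian and $B^T$ is the gradient. Let $A_p$ be the $Q_1$ Laplacian for the pressure. We consider two choices of $C$.

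- For the *Poisson-stabilized discretization* (PoSD) [5, 9], $C=\frac{h^2}{24}A_p$.
- For the *projection-stabilized discretization* (PrSD) [4], $C$ is the matrix of the form $(p-\Pi_0p,\,q-\Pi_0q)$, where $\Pi_0$ is the $L_2$ projection onto piecewise constants.

## 3. LFA preliminaries

### 3.1. Definitions and notation

A stencil operator $L=[\ell_{\boldsymbol\kappa}]$ on the infinite grid has symbol $\widetilde L(\boldsymbol\theta)=\sum_{\boldsymbol\kappa}\ell_{\boldsymbol\kappa}e^{i\boldsymbol\theta\cdot\boldsymbol\kappa}$. Symbols of block operators are taken blockwise. For standard coarsening, the high frequencies are
$$
T^{\rm high}=\left[-\tfrac\pi2,\tfrac{3\pi}2\right)^2\setminus\left[-\tfrac\pi2,\tfrac\pi2\right)^2 .
$$

**Definition 3.1.** The *smoothing factor* $\mu_{\rm loc}$ of a scheme with error-propagation operator $\mathcal S$ is the maximum over $T^{\rm high}$ of the spectral radius of $\widetilde{\mathcal S}(\boldsymbol\theta)$. Its minimum over the parameters of the scheme is the *optimal smoothing factor*, $\mu_{\rm opt}$.

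We use the following standard observation. For $0<\ell<u$, $0\le\mu<1$ and real $\tau$,
$$
\max_{y\in[\ell,u]}|1-\tau y|\le\mu
\quad\Longleftrightarrow\quad
\frac{1-\mu}{\ell}\le\tau\le\frac{1+\mu}{u}.
\tag{1}
$$
Indeed, each side says that $1-\mu\le\tau\ell\le\tau u\le1+\mu$. Hence the least value of the maximum is $\frac{u-\ell}{u+\ell}$, attained only at $\tau=\frac2{\ell+u}$.

### 3.2. Fourier representation of the discretizations

Write $x_j=\cos\theta_j$, $s=x_1+x_2$ and $t=x_1x_2$. In one dimension, the stiffness, mass and derivative matrices for linear elements have symbols $\frac2h(1-\cos\theta)$, $\frac h3(2+\cos\theta)$ and $i\sin\theta$. The form $(\Pi_0p,\Pi_0q)$ has symbol $\frac h2(1+\cos\theta)$. Taking tensor products gives
$$
\widetilde{\mathcal L}=\begin{pmatrix}aI_2&g\\ g^*&-c\end{pmatrix},
\qquad a=\tfrac23(4-s-2t),
\qquad g=\frac{ih}{3}\begin{pmatrix}(2+x_2)\sin\theta_1\\ (2+x_1)\sin\theta_2\end{pmatrix}.
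$$
Here $c=c_1$ for PoSD and $c=c_2$ for PrSD, where
$$
c_1=\frac{h^2a}{24},\qquad
c_2=h^2\Big(\frac{4+2s+t}{9}-\frac{1+s+t}{4}\Big)=c_1+\frac{h^2}{12}(1-t).
$$
We also set
$$
b=g^*g=\tfrac{h^2}{9}\big(8+4s-3s^2+6t-4st-2t^2\big).
$$

As in [9], the analysis depends on two scalar symbols,
$$
y_1=\frac{3a}{8}=\frac{4-s-2t}{4},\qquad y_2=\frac{b+ac}{h^2}.
$$
Substituting $c=c_j$ gives $54y_2=F_j$, where
$$
\begin{aligned}
F_1&=64+16s-17s^2+20t(1-s)-8t^2,\\
F_2&=F_1+12y_1(1-t)=76+13s-17s^2+2t-17st-2t^2 .
\end{aligned}
$$

**Lemma 3.1.** *Over $T^{\rm high}$, the range of $y_1$ is $[\frac34,\frac32]$. The range of $y_2$ is $[m,M]$, where $m=\frac8{27}$, and $M=\frac{64}{51}$ for PoSD and $M=\frac32$ for PrSD.*

*Proof.* By symmetry, we may let $(x_1,x_2)$ range over the rectangle $[-1,0]\times[-1,1]$. Since this is connected, it suffices to find the extreme values.

The function $y_1$ is affine in each variable. The function $F_1$ is concave in each variable, since it is symmetric and its coefficient of $x_1^2$ is $-(17+20x_2+8x_2^2)<0$. Thus both extrema of $y_1$, and the minimum of $F_1$, occur at corners:

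| $(x_1,x_2)$ | $(0,1)$ | $(0,-1)$ | $(-1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|
| $4y_1$ | 3 | 5 | 6 | 4 |
| $F_1$ | 63 | 31 | 36 | 16 |

This gives the range of $y_1$. Since $F_2\ge F_1$, with equality at $(-1,-1)$, it also gives $\min F_1=\min F_2=16=54m$.

For the maximum of $F_1$, note that $0\le1-s\le3$. If $t\le0$, then
$$
F_1\le64+16s-17s^2=54\cdot\tfrac{64}{51}-17\big(s-\tfrac8{17}\big)^2,
$$
and the value $54\cdot\frac{64}{51}$ is attained at $(0,\frac8{17})$. If $t>0$, then $s<0$ and $20t(1-s)\le60t\le15s^2$, so $F_1\le64$.

For the maximum of $F_2$, put $w=(1-x_1)(1-x_2)=1-s+t\in[0,4]$. Then
$$
16(81-F_2)=(17s+7t-5)^2+w(72-17w),
$$
as both sides expand to $80-208s-32t+272s^2+272st+32t^2$. Both terms on the right are nonnegative, and both vanish at $(-\frac12,1)$. Hence $\max F_2=81=54\cdot\frac32$. ∎

Lemma 3.1 and (1) give
$$
\max_{T^{\rm high}}|1-\tau y_1|\ge\tfrac13,\quad\text{with equality if and only if }\tau=\tfrac89 .
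\tag{2}
$$
We record the corresponding constants for $y_2$.

| | $m$ | $M$ | $\mu_*=\frac{M-m}{M+m}$ | $\tau_*=\frac2{m+M}$ |
|---|---|---|---|---|
| PoSD | $8/27$ | $64/51$ | $55/89$ | $459/356$ |
| PrSD | $8/27$ | $3/2$ | $65/97$ | $108/97$ |

In both rows, $M\ge4m$ and $\frac13<\mu_*<\frac{\sqrt2}2$. The proofs below use only these properties of $m$ and $M$, so they apply to both discretizations.

## 4. Relaxation for $Q_1$–$Q_1$ discretizations

### 4.1. DWJ relaxation

Given a residual $(r_u,r_p)$, DWJ relaxation first computes
$$
\delta\hat u=(\alpha_1\operatorname{diag}A)^{-1}r_u,\qquad
\delta\hat p=J(r_p-B\,\delta\hat u).
\tag{3}
$$
It then adds $\omega\mathcal P(\delta\hat u,\delta\hat p)$ to the iterate, where
$$
\mathcal P=\begin{pmatrix}I&B^T\\0&-A_p\end{pmatrix}.
$$
The operator $J$ represents one or two weighted Jacobi sweeps, from a zero initial guess, for $G=BB^T+CA_p$:
$$
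J=\frac1{\alpha_2h^2}I\quad\text{(one sweep)},\qquad
J=\frac{\omega_J}{h^2}\Big(2I-\frac{\omega_J}{h^2}G\Big)\quad\text{(two sweeps)}.
$$
All parameters are real, with $\alpha_1,\alpha_2\ne0$.

Let $\mathcal N$ be the lower triangular map (3), so that $\mathcal S=I-\omega\mathcal P\mathcal N\mathcal L$. The matrix $\widetilde{\mathcal P}\widetilde{\mathcal N}\widetilde{\mathcal L}$ has the same eigenvalues as $\widetilde{\mathcal N}\widetilde{\mathcal L}\widetilde{\mathcal P}$, and
$$
\widetilde{\mathcal L}\widetilde{\mathcal P}=\begin{pmatrix}aI_2&0\\ g^*&b+ac\end{pmatrix}
$$
is also lower triangular. Since $\operatorname{diag}A=\frac83I$ and $\widetilde G=b+ac=h^2y_2$, the eigenvalues of $\widetilde{\mathcal S}$ are
$$
1-\frac{\omega}{\alpha_1}y_1\ \text{ (twice)}\qquad\text{and}\qquad 1-f(y_2),
\tag{4}
$$
where
$$
f(y)=\frac{\omega}{\alpha_2}\,y\quad\text{(one sweep)},\qquad
f(y)=\omega\big(1-(1-\omega_Jy)^2\big)\quad\text{(two sweeps)}.
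$$

#### 4.1.1. One sweep on the pressure equation

**Theorem 4.1** ([9, Theorems 4.1 and 4.2]). *For DWJ with one sweep, $\mu_{\rm opt}=\mu_*$, which is $\frac{55}{89}$ for PoSD and $\frac{65}{97}$ for PrSD. It is attained if and only if*
$$
\frac\omega{\alpha_2}=\tau_*
\qquad\text{and}\qquad
\frac43(1-\mu_*)\le\frac\omega{\alpha_1}\le\frac23(1+\mu_*).
$$
*The last interval is $[\frac{136}{267},\frac{96}{89}]$ for PoSD and $[\frac{128}{291},\frac{108}{97}]$ for PrSD.*

*Proof.* By (1), the largest modulus of the last eigenvalue in (4) is at least $\mu_*$, with equality exactly when $\omega/\alpha_2=\tau_*$. By (1) on $[\frac34,\frac32]$, the other eigenvalues are bounded in modulus by $\mu_*$ exactly when $\omega/\alpha_1$ lies in the stated interval. That interval is nonempty because $\mu_*>\frac13$. ∎

#### 4.1.2. Two sweeps on the pressure equation

We now prove the main theorem.

**Theorem 4.2** ([9, Theorems 4.3 and 4.4]). *For DWJ with two sweeps, $\mu_{\rm opt}=\frac13$ for both PoSD and PrSD. It is attained if and only if $\omega/\alpha_1=\frac89$ and either*
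$$
\tau_*\le\omega_J\le\frac1M\Big(1+\frac{\sqrt2}2\Big),\qquad
\frac{2}{3M\omega_J(2-M\omega_J)}\le\omega\le\frac43,
$$
*or*
$$
\frac1m\Big(1-\frac{\sqrt2}2\Big)\le\omega_J\le\tau_*,\qquad
\frac{2}{3m\omega_J(2-m\omega_J)}\le\omega\le\frac43 .
$$

*Proof.* By (2) and (4), $\mu_{\rm loc}\ge\frac13$, with equality exactly when $\omega/\alpha_1=\frac89$ and
$$
\tfrac23\le f\le\tfrac43\quad\text{on }[m,M].
\tag{5}
$$
Let $r=\max_{y\in[m,M]}|1-\omega_Jy|$. We claim that (5) is equivalent to
$$
0<\omega\le\tfrac43,\qquad \omega(1-r^2)\ge\tfrac23 .
\tag{6}
$$

If (6) holds, then $\omega(1-r^2)\le f\le\omega$ on $[m,M]$, which gives (5).

Conversely, assume (5). The identity $f(4m)=2f(3m)-2f(m)$ holds for the functions $y$ and $y^2$, and hence for $f$. Since $4m\le M$, it gives
$$
f(3m)-f(m)=\tfrac12f(4m)>0,\qquad
f(3m)-f(4m)=2f(m)-f(3m)\ge0 .
$$
So the nonconstant quadratic $f$ attains its maximum over $[m,4m]$ at an interior point. This point is the vertex $y=1/\omega_J$, where $f=\omega$. Thus $f$ takes both values $\omega$ and $\omega(1-r^2)$ on $[m,M]$, and (6) follows from (5).

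It remains to write (6) in the stated form. It is equivalent to
$$
r\le\frac{\sqrt2}{2},\qquad \frac2{3(1-r^2)}\le\omega\le\frac43 .
$$
By (1), the first condition says that $\frac1m(1-\frac{\sqrt2}2)\le\omega_J\le\frac1M(1+\frac{\sqrt2}2)$. This interval contains $\tau_*$, because $r=\mu_*<\frac{\sqrt2}2$ there. Substituting $r=M\omega_J-1$ for $\omega_J\ge\tau_*$, and $r=1-m\omega_J$ for $\omega_J\le\tau_*$, gives the two alternatives. The choice $(\alpha_1,\omega_J,\omega)=(\frac32,\tau_*,\frac43)$ satisfies the conditions, so the value $\frac13$ is attained. ∎

**Remark 4.1.** The number $r$ is the smoothing factor of one Jacobi sweep on $G$ with weight $\omega_J$. Thus a weight $\omega_J$ belongs to some optimal parameter choice exactly when two such sweeps reduce every high-frequency component by at least one half.

### 4.2. Braess–Sarazin relaxation

Exact BSR has error-propagation operator $\mathcal S=I-\omega\mathcal M_E^{-1}\mathcal L$, where $\omega$ is real, $\alpha>0$, and
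$$
\mathcal M_E=\begin{pmatrix}\alpha\operatorname{diag}A&B^T\\ B&-C\end{pmatrix}.
$$
In [9], and in [7] for elasticity, a characteristic polynomial is factored and its third root is bounded using the range of the Laplacian symbol. We use the same comparison, but at each frequency separately. This gives a formula for $\mu_{\rm loc}$ that holds for all parameters.

**Theorem 4.3** (containing [9, Theorems 4.5 and 4.6]). *For exact BSR applied to PoSD or PrSD,*
$$
\mu_{\rm loc}=\max\Big\{|1-\omega|,\ \max_{T^{\rm high}}\Big|1-\frac\omega\alpha y_1\Big|\Big\}.
$$
*Hence $\mu_{\rm opt}=\frac13$, attained if and only if $\omega/\alpha=\frac89$ and $\frac34\le\alpha\le\frac32$.*

*Proof.* The symbol $\widetilde{\mathcal M}_E$ is $\widetilde{\mathcal L}$ with $a$ replaced by $d=\frac83\alpha$. On $T^{\rm high}$ we have $a>0$ and $c_2\ge c_1>0$. Therefore $\det\widetilde{\mathcal L}=-a(ac+b)$ and $\det\widetilde{\mathcal M}_E=-d(dc+b)$ are nonzero.

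The vector $(0,0,1)^T$ is an eigenvector of $\widetilde{\mathcal M}_E^{-1}\widetilde{\mathcal L}$ with eigenvalue $1$. Any $(v,0)^T$ with $v\ne0$ and $g^*v=0$ is an independent eigenvector, with eigenvalue $a/d=y_1/\alpha$. The ratio of determinants gives the third eigenvalue,
$$
\frac{ac+b}{dc+b}=\frac{dc}{dc+b}\cdot\frac ad+\frac{b}{dc+b}\cdot1,
$$
which is a convex combination of the other two. Since $|1-\omega\lambda|$ is convex in $\lambda$, the formula for $\mu_{\rm loc}$ follows.

By (2), $\mu_{\rm loc}\ge\frac13$, with equality exactly when $\omega/\alpha=\frac89$ and $\frac23\le\omega\le\frac43$. These are the stated conditions. ∎

## 5. Conclusion

We have proved the optimal smoothing factors of [9], together with the complete sets of optimal parameters, for both stabilized $Q_1$–$Q_1$ discretizations. For DWJ, the stabilization matters only through the interval $[m,M]$. Because $M\ge4m$, one identity locates the vertex of the two-sweep polynomial and reduces the optimal pressure weights to condition (6). For exact BSR, the smoothing factor is the same for the two stabilizations at every choice of parameters.
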